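# On distribution-free guarantees for the greedy algorithm in the random maximum-weight multidimensional assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how badly the greedy heuristic for the $d$-dimensional assignment problem can perform when the weights to be maximized are iid and nonnegative, but otherwise arbitrary. Its expected weight is shown to be at least half of the expected optimum for every cardinality $n$, every $d$, and every distribution with finite mean. For fixed $d$, the same bound holds asymptotically almost surely (a. s.), without moment conditions. When $n\to\infty$ and then $d\to\infty$, the worst ratio of expectations over all distributions is $\frac12+(1/\sqrt{12}+o(1))\sqrt{\ln d/d}$. In the same limit, the best ratio that an algorithm can guarantee if it sees only the ranking of the weights, with unlimited running time, is $\frac12+(1/3+o(1))\sqrt{\ln d/d}$.

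**Keywords** Multidimensional assignment problem · Greedy heuristic · Approximability · Ordinal algorithms

## 1 Introduction

An instance of the linear multidimensional assignment problem (LMAP) of dimensionality $d\ge2$ and cardinality $n$ attaches a cost $\phi_e$ to each of the $N=n^d$ hyperedges $e\in\{1,\dots,n\}^d$. Two hyperedges are disjoint if they differ in every coordinate, and a matching is a set of pairwise disjoint hyperedges. The task is to find a cheapest matching of size $n$. We consider nonpositive costs and write $w_e=-\phi_e\ge0$, so that the problem becomes

$$
Z_n^*=\max\Big\{\sum_{e\in M}w_e \;\Big|\; M\text{ is a matching},\ |M|=n\Big\}. \tag{1}
$$

The greedy heuristic repeatedly takes the heaviest hyperedge disjoint from those already taken. Its weight $\widetilde Z_n$ is always at least $Z_n^*/d$, and the factor $1/d$ is tight for deterministic instances [1].

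Extending work of Kravtsov [2], Krokhmal [3] proved that the greedy heuristic is asymptotically optimal for several classes of iid costs. They include distributions bounded above whose quantile function has a logarithmic singularity at the origin. For a power singularity, that analysis gives no guarantee [3, Remark 3.1]. Later results on the two-dimensional maximization problem concern Gaussian weights [4], slowly varying quantile functions [5], and symmetric light tails [6]. Positive costs accumulating at zero behave differently: for exponential costs and $d\ge3$, the optimum tends to zero [7] while the greedy cost does not.

The greedy heuristic never uses the distribution, since it only compares entries. This suggests two questions. Which distribution is worst for it? And can another algorithm that only compares entries give a better guarantee?

In this work we show that, for iid nonnegative weights, the guarantee $1/d$ improves to $1/2$. This holds in expectation for all $n$ and $d$ when the mean is finite (Theorem 1), and asymptotically a. s. for fixed $d$ (Theorem 2). In the limit $n\to\infty$ followed by $d\to\infty$, we find the first two terms of the greedy guarantee (Theorem 3) and of the best guarantee available from comparisons (Theorem 4). The first terms agree and the second terms do not.

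A factor of two between greedy and optimal solutions is familiar from independent sets in random graphs, where it is an asymptotic statement [8,9]. It is also a barrier for local algorithms there [10], and for online and low-degree algorithms in related problems [11]. Theorem 1, by contrast, has no error term, and Theorem 4 places no restriction on computation. Algorithms that use only rankings are called *ordinal*; for matchings they have been studied with adversarial metric weights [12]. From earlier work we borrow the reduction to level sets [1], the representation of the greedy heuristic by exponential waiting times (see [13]), and Frieze's combination of the second moment method with concentration [14].

## 2 The greedy algorithm for LMAP with nonnegative weights

List the hyperedges as $e_1,\dots,e_N$ in order of decreasing weight, breaking ties uniformly at random. We call this list the *ranking*. The greedy heuristic scans it and accepts each hyperedge that is disjoint from all those accepted before.

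Let $G_m$ be the number of hyperedges accepted among $e_1,\dots,e_m$, and let $\nu_m$ be the largest size of a matching among them. If $w_{(1)}\ge\dots\ge w_{(N)}$ are the sorted weights and $w_{(N+1)}=0$, summation by parts gives

$$
\widetilde Z_n=\sum_{m=1}^N(w_{(m)}-w_{(m+1)})G_m,\qquad
Z_n^*\le\sum_{m=1}^N(w_{(m)}-w_{(m+1)})\nu_m. \tag{2}
$$

We call the weights *exchangeable* if their joint law is invariant under all permutations of the $N$ hyperedges. This covers iid weights, and also any fixed list of numbers placed in the array at random. For exchangeable weights the ranking is uniform and independent of the sorted values.

Write $(x)_k=x(x-1)\cdots(x-k+1)$. For a sequence $(\lambda_j)$, let $\bar\lambda$ denote its piecewise linear interpolation. The constant $1/2$ comes from the following lemma.

**Lemma 1** *Let $\lambda_0\ge\lambda_1\ge\dots\ge0$ be log-concave, and let $\mu>0$ satisfy $(\mu)_k\le\lambda_0\cdots\lambda_{k-1}$ for all integers $1\le k<\mu+1$. Then*

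$$
\int_0^{\mu/2}\frac{dy}{\bar\lambda(y)}\le1.
$$

*Proof* In both products, pair factor $i$ with factor $k-1-i$. We have $(\mu-i)(\mu-k+1+i)\ge\mu(\mu-k+1)$. By log-concavity, $\lambda_i\lambda_{k-1-i}$ is largest for the central pair. Taking $k=2j+1$ and $k=2j+2$ therefore gives

$$
\lambda_j^2\ge\mu(\mu-2j)\ \ \text{if }2j<\mu,\qquad
\lambda_j\lambda_{j+1}\ge\mu(\mu-2j-1)\ \ \text{if }2j+1<\mu. \tag{3}
$$

We compare $1/\bar\lambda$ with the convex function $f(y)=(\mu(\mu-2y))^{-1/2}$, whose integral over $[0,\mu/2]$ is 1. Suppose $j+1\le\mu/2$. Since the logarithmic mean is at least the geometric mean,

$$
\int_j^{j+1}\frac{dy}{\bar\lambda(y)}\le(\lambda_j\lambda_{j+1})^{-1/2}\le f(j+\tfrac12)\le\int_j^{j+1}f(y)\,dy.
$$

There may remain an interval $[j,j+\theta]$ with $j+\theta=\mu/2$ and $0<\theta<1$. The integral of $f$ over it is $\sqrt{2\theta/\mu}$.

If $\theta\le2/3$, use $\bar\lambda(j+u)\ge(1-u)\lambda_j$ and the first bound in (3):

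$$
\int_j^{j+\theta}\frac{dy}{\bar\lambda(y)}\le\frac{-\ln(1-\theta)}{\sqrt{2\mu\theta}}\le\frac{2\theta}{\sqrt{2\mu\theta}}=\sqrt{2\theta/\mu}.
$$

If $\theta>2/3$, use the monotonicity of $\bar\lambda$ and the second bound in (3):

$$
\int_j^{j+\theta}\frac{dy}{\bar\lambda(y)}\le\theta\int_j^{j+1}\frac{dy}{\bar\lambda(y)}\le\frac{\theta}{\sqrt{\mu(2\theta-1)}}\le\sqrt{2\theta/\mu}.
$$

Summing over the intervals proves the lemma. □

**Theorem 1** *Consider LMAP (1) with any $d\ge2$ and $n\ge1$, whose weights are nonnegative, integrable and exchangeable. Then*

$$
\mathsf E\widetilde Z_n\ge\tfrac12\,\mathsf EZ_n^*.
$$

*Proof* Put $\gamma_m=\mathsf EG_m$ and $\mu=\mathsf E\nu_m$. By (2), it suffices to prove $\gamma_m\ge\mu/2$ for each $m$. The sequence $s_j=(1-j/n)_+^d$ is nonincreasing, convex and log-concave.

Every $k$-subset of a matching is a matching, so $\binom{\nu_m}{k}$ is at most the number of $k$-matchings among $e_1,\dots,e_m$. There are $(n)_k^d/k!$ such matchings in the whole array. Hence, for $k\le m$,

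$$
\mathsf E(\nu_m)_k\le(n)_k^d\,\frac{(m)_k}{(N)_k}\le\prod_{j<k}(ms_j). \tag{4}
$$

The function equal to $(y)_k$ for $y\ge k-1$, and to zero otherwise, is convex. By Jensen's inequality, Lemma 1 applies with $\lambda_j=ms_j$ and gives

$$
\int_0^{\mu/2}\frac{dy}{\bar s(y)}\le m. \tag{5}
$$

Now suppose that $G_i=j$. The $(n-j)^d$ hyperedges disjoint from the accepted ones are all unscanned. Thus $e_{i+1}$ is accepted with conditional probability

$$
(n-j)^d/(N-i)\ge s_j. \tag{6}
$$

Since $\bar s$ is convex, $\gamma_{i+1}-\gamma_i\ge\bar s(\gamma_i)$. If $\gamma_m<n$, it follows from the monotonicity of $\bar s$ that each interval $[\gamma_i,\gamma_{i+1}]$, $i<m$, contributes at least 1 to the integral of $1/\bar s$. Therefore

$$
\int_0^{\gamma_m}\frac{dy}{\bar s(y)}\ge m. \tag{7}
$$

If $\gamma_m=n$, the integral in (7) is infinite. Comparing (5) and (7) completes the proof. □

*Remark 1.1* The constant cannot be improved even for $n=2$. Let each weight be 1 with probability $1/d$ and 0 otherwise. The $2^{d-1}$ feasible solutions share no hyperedges, so $\mathsf EZ_2^*\to2$ as $d\to\infty$. On the other hand, $\mathsf E\widetilde Z_2\le1+1/d$.

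*Remark 1.2* The outer inequality in (4) and the acceptance bound in (6) also hold for independent sets in the random graph $G(m,p)$, with $s_j=(1-p)^j$. So, for all $m$ and $p$, the expected independence number is at most twice the expected size of the sequential greedy independent set.

Since $\bar s(y)\ge(1-y/n)^d$, inequality (7) also gives

$$
\mathsf EG_m\ge n\,g(m/n),\qquad\text{where}\quad g(t)=1-(1+(d-1)t)^{-1/(d-1)}. \tag{8}
$$

**Theorem 2** *Fix $d\ge2$. For each $n$, let the weights be nonnegative and exchangeable, with arbitrary dependence between different values of $n$. Then, for every $\varepsilon>0$ and all sufficiently large $n$,*

$$
\widetilde Z_n\ge(\tfrac12-\varepsilon)Z_n^*\qquad a.s.
$$

*Proof* By (2) and the Borel–Cantelli lemma, it suffices to show that $G_m\ge(\frac12-\varepsilon)\nu_m$ for all $m$, outside an event whose probability is summable in $n$.

The probability that one of the first $\lfloor n^{1/4}\rfloor$ hyperedges meets two others among them is $O(n^{3/4}n^{-2})$. Outside this event, $G_m=\nu_m$ for $m\le n^{1/4}$.

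Next, expose $e_1,\dots,e_m$ one at a time. The Doob martingales of both $\nu_m$ and $G_m$ have increments at most 1.

- For $\nu_m$, transposing two possible values of $e_i$ changes the set $\{e_1,\dots,e_m\}$ in at most one element.
- For $G_m$, the process $(G_i)$ is a Markov chain whose step probability (6) is nonincreasing in the state. Two copies started in adjacent states and driven by the same uniform variables stay within distance 1.

By Azuma's inequality [15], each of $\nu_m$ and $G_m$ deviates from its mean by more than $\eta m$ with probability at most $2e^{-\eta^2m/2}$.

Choose an integer $C$ with $g(C)>1/2$. Outside an event of summable probability, no such deviation occurs for $n^{1/4}\le m\le Cn$. In this range, Theorem 1's inequality $\gamma_m\ge\mu/2$, together with (8) and the concavity of $g$, gives

$$
G_m\ge\nu_m/2-2\eta m,\qquad \nu_m\ge G_m\ge(g(C)/C-\eta)m.
$$

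For small $\eta$ this proves the claim in this range, and also shows that $G_{Cn}\ge n/2$. The latter bound covers all $m>Cn$. □

**Corollary 2.1** *Fix $d\ge2$, and let the costs be iid with a fixed distribution that is bounded above and unbounded below. Then the ratio of the greedy cost to the optimal cost has lower limit at least $1/2$ a. s.*

*Proof* Apply Theorem 2 to $w_e=b-\phi_e$, where $b$ is an upper bound on the costs. The shift by $nb$ is negligible provided that $Z_n^*/n\to\infty$ a. s. For any $x$, the probability that some subarray of side $\lceil n/2\rceil$ has no weight above $x$ is at most $2^{dn}\,\mathsf P\{w_e\le x\}^{(n/2)^d}$, which is summable. Outside this event, $\widetilde Z_n\ge xn/2$. □

In particular, the corollary covers the power singularities left open in [3].

## 3 Worst distributions for the greedy heuristic in high dimensions

An *ordinal algorithm* $A$ is a possibly randomized map from rankings to feasible solutions. It knows $n$ and $d$, but neither the weights nor their distribution. Its *guarantee* is

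$$
R_{n,d}(A)=\inf_F\frac{\mathsf E\sum_{e\in A}w_e}{\mathsf EZ_n^*},
$$

where the weights are iid with law $F$, and $F$ ranges over continuous distributions on $[0,\infty)$ with finite mean.

Write $w_e=Q(U_e)$, where $Q$ is nonincreasing and the $U_e$ are iid uniform on $(0,1)$. The ranking is then the order of increasing $U_e$. Call $\ell_e=\ln(dn^{d-1}U_e)$ the *level* of $e$. The hypergraph $H(l)=\{e\mid\ell_e\le l\}$ contains each hyperedge independently with probability

$$
p(l)=\min\{1,\ e^l/(dn^{d-1})\}.
$$

Let $\nu(l)$ be its matching number, and put

$$
v(l)=\frac dn\,\mathsf E\nu(l),\qquad a(l)=\frac dn\,\mathsf E|A\cap H(l)|.
$$

We call $a$ the *profile* of $A$, and denote the profile of the greedy heuristic by $a_0$. Then

$$
R_{n,d}(A)=\inf_l\frac{a(l)}{v(l)}. \tag{9}
$$

Indeed, integrating over the level sets of $Q$ gives "$\ge$", even for discontinuous $F$ with random tie-breaking. Taking $Q(u)=\mathbf 1\{u\le p(l)\}+\epsilon(1-u)$ and letting $\epsilon\to0$ gives "$\le$".

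To estimate $v$, define for $0<x\le1$ and $0<y\le d$

$$
h(x)=-\frac1x\int_0^x\ln(1-u)\,du=\sum_{i\ge1}\frac{x^i}{i(i+1)},\qquad B(y)=\ln y+d\,h(y/d).
$$

The function $B$ is increasing. Let $\bar y(l)$ be the largest $y\in(0,d]$ such that $y\le e^l$ and $B(y)\le l+1$.

**Lemma 2** *Fix $d$ and $l$, and let $n\to\infty$.*

(a) *The number of greedy hyperedges in $H(l)$, divided by $n$, tends to $g(e^l/d)$ in probability.*

(b) $\limsup v(l)\le\bar y(l)$.

(c) *If $0<y<d$ and $B(y)\le l-2$, then $\liminf v(l)\ge y-\sqrt{dy\,e^{-y/4}}$.*

*Proof* (a) Let hyperedge $e$ arrive at the exponential time $-\ln(1-U_e)$. The number of accepted hyperedges is then a pure birth process with rates $(n-j)^d$. For $x<1$, the time of birth number $\lfloor xn\rfloor$, multiplied by $n^{d-1}$, has variance $O(1/n)$. Its mean tends to $\int_0^x(1-u)^{-d}du=g^{-1}(x)$.

(b) Counting hyperedges gives $v(l)\le e^l$. Put $p=p(l)$, $k=\lceil yn/d\rceil$ and $\alpha_j=p\,(n)_j^{d/j}$. The sequence $\alpha_j$ is nonincreasing, and $\alpha_k/k\to e^{l-B(y)}$. The number $Y$ of $k$-matchings in $H(l)$ satisfies

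$$
\mathsf EY=\alpha_k^k/k!\le(e\alpha_k/k)^k,
$$

which tends to zero if $B(y)>l+1$.

(c) Since $h'\ge1/2$, for large $n$ we have $\alpha_k\ge4k$ and $\alpha_{\lfloor k/2\rfloor}\ge4ke^{y/4}$. A uniformly random $k$-matching contains a given $j$-matching with probability $(k)_j/(n)_j^d$. Hence

$$
\frac{\mathsf EY^2}{(\mathsf EY)^2}\le\sum_{j=0}^k\binom kj\frac{(k)_j}{p^j(n)_j^d}\le\big(1+\tfrac14e^{-y/4}\big)^k+2^k4^{-k/2},
$$

where the two terms bound the ranges $j\le k/2$ and $j>k/2$. It follows that

$$
\mathsf P\{\nu(l)\ge k\}\ge\tfrac12\exp(-ke^{-y/4}/4).
$$

The $n$ slices of the array with fixed first coordinate are independent, and changing one slice changes $\nu(l)$ by at most 1. The bounded differences inequality [15] gives

$$
\mathsf P\{\nu(l)\ge k\}\le\exp\big(-2(k-\mathsf E\nu(l))_+^2/n\big).
$$

Comparing the two bounds proves (c). □

From now on, put

$$
\Lambda=\sqrt{d\ln d},\qquad\delta=\sqrt{\ln d/d},\qquad K=100,
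$$

so that $\delta\Lambda=\ln d$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$, uniformly over $n\ge n_0(d)$ for a sufficiently large $n_0(d)$.

**Lemma 3** *The following hold for large $d$ and $n\ge n_0(d)$.*

(i) *Uniformly for $d^{1/4}\le l\le K\Lambda$,*

$$
a_0(l)=l-\frac{l^2}{2d}+O(1),\qquad v(l)=2l-2\ln l-\frac{4l^2}{3d}+O(1).
$$

(ii) *If $l\notin[\Lambda/K,K\Lambda]$, then $a_0(l)\ge(\frac12+\delta)v(l)$.*

*Proof* The functions $a_0$ and $v$ are nondecreasing, and the limits in Lemma 2(a) and (b) are continuous in $l$. Those two statements therefore hold uniformly on compact sets of levels.

(i) The first formula is the expansion of $\hat a=d\,g(e^l/d)$. For the second, note that

$$
B(y)=\ln y+y/2+y^2/(6d)+O(y^3/d^2).
$$

Every solution of $B(y)=l+O(1)$ thus has the stated expansion, and so does $\bar y(l)$. The error term in Lemma 2(c) is $o(1)$ in this range. Applying (b) and (c) at integer levels, and using monotonicity, proves (i).

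(ii) First suppose $e^l\le1/4$. A hyperedge of $H(l)$ is isolated with probability at least $3/4$, and isolated hyperedges are accepted. Hence $a_0\ge\frac34v$. The same bound holds for all $l\ge l_{\max}(d)$, because $v\le d$ and $g(t)\to1$.

For the remaining compact range, it suffices to prove $\hat a/y\ge\frac12+1.04\,\delta$ with $y=\bar y(l)$. Bernoulli's inequality gives

$$
(1-\hat a/d)^{-d}\ge1+e^l. \tag{10}
$$

If $y\le2$, then $\ln(1+e^l)\ge\ln(1+y)\ge0.53y$. If $2\le y\le3$, then

$$
1+e^l\ge1+ye^{y/2-1}\ge(3/e)e^{y/2}\ge e^{0.53y}.
$$

In both cases, (10) gives $\hat a\ge0.52y$ for large $d$.

Now let $y>3$, and put $x=y/d$ and $u=x^2/24+d^{-1}\ln(y/e)\in(0,1)$. Comparing power series shows that $h(x)\ge-\ln(1-x/2)+x^2/24$. By (10) and $l\ge B(y)-1$,

$$
1-\hat a/d\le e^{-l/d}\le(1-x/2)e^{-u}\le1-x/2-u/4.
$$

Consequently,

$$
\frac{\hat a}{y}\ge\frac12+\frac{y}{96d}+\frac{\ln(y/e)}{4y}.
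$$

By the expansion of $\bar y$ and its monotonicity, either $y\ge K\Lambda$ or $y\le3\Lambda/K$. In the first case, the second term exceeds $1.04\,\delta$. In the second case, the third term does: it is unimodal in $y$ and exceeds $4\delta$ at both ends of $[3,3\Lambda/K]$. □

**Theorem 3** *For iid nonnegative weights, as $n\to\infty$ and then $d\to\infty$, the guarantee of the greedy heuristic is*

$$
R_{n,d}(\mathrm{greedy})=\frac12+\Big(\frac1{\sqrt{12}}+o(1)\Big)\sqrt{\frac{\ln d}{d}}.
$$

*Proof* Let $l=z\Lambda$, with $z$ in a fixed compact subset of $(0,K]$. Lemma 3(i) gives

$$
a_0(l)-\frac{v(l)}2=\Big(\frac12+\frac{z^2}6+o(1)\Big)\ln d,\qquad v(l)=(2z+o(1))\Lambda. \tag{11}
$$

Therefore

$$
\frac{a_0(l)}{v(l)}=\frac12+\Big(\frac1{4z}+\frac z{12}+o(1)\Big)\delta.
$$

The coefficient of $\delta$ has minimum $1/\sqrt{12}$, attained at $z=\sqrt3$. The theorem follows from (9) and Lemma 3(ii). □

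*Remark 3.1* The extremal weights are zero–one variables with success probability $p(\sqrt3\Lambda)$, which depends on $n$. They can be combined into one fixed distribution. Take $n_{i+1}/n_i\to\infty$, let $p_i$ be this probability for $n=n_i$, and set

$$
Q(u)=\sum_i p_i^{-1/2}\,\mathbf 1\{u\le p_i\}.
$$

This distribution has finite mean. At $n=n_i$, the terms other than the $i$th contribute $o(np_i^{-1/2})$ to any solution, in mean, as $i\to\infty$. By Lemma 2(a) and the concentration of $\nu(l)$, we get $\liminf\widetilde Z_n/Z_n^*\le\frac12+O(\delta)$ a. s. So no larger constant independent of $d$ is possible in Theorem 2.

## 4 The optimal guarantee of ordinal algorithms

At the critical levels, a maximum matching of $H(l)$ is about twice as large as the greedy one. The next theorem shows that no solution can exploit this at all levels at once.

**Theorem 4** *For iid nonnegative weights, as $n\to\infty$ and then $d\to\infty$,*

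$$
\sup_A R_{n,d}(A)=\frac12+\Big(\frac13+o(1)\Big)\sqrt{\frac{\ln d}{d}},
$$

*where the supremum is over all randomized ordinal algorithms, with no restriction on running time.*

*Proof* **Upper bound.** Put $L=3\Lambda$ and $p=p(L)$. Let $S$ be the maximum of $\sum_{e\in M}(L-\ell_e)$ over all matchings $M\subseteq H(L)$. Every profile satisfies

$$
\int_{-\infty}^La(l)\,dl=\frac dn\,\mathsf E\sum_{e\in A}(L-\ell_e)_+\le\frac dn\,\mathsf ES. \tag{12}
$$

For $\theta=1-1/L$, we have

$$
\mathsf E\big[e^{\theta(L-\ell_e)};\ \ell_e\le L\big]=\int_0^p(p/u)^\theta du=pL.
$$

Jensen's inequality and summation over all matchings give

$$
e^{\theta\mathsf ES}\le\sum_{k=0}^n\frac{(n)_k^d}{k!}(pL)^k.
$$

Use $k!\ge(k/e)^k$ and $\ln((n)_k/n^k)=-k\,h(k/n)+O(\ln n)$, and put $y=dk/n$. Since $h(x)\ge x/2+x^2/6$, we obtain

$$
\limsup_{n\to\infty}\ \theta\frac dn\,\mathsf ES\le\max_{y>0}\Big\{y\ln\frac{eL}y+yL-\frac{y^2}2-\frac{y^3}{6d}\Big\}\le L+\frac{L^2}2-\frac{L^3}{6d}+\frac{L^4}{8d^2}.
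$$

The last step uses $y\ln(eL/y)\le L$ and $y^3\ge L^3+3L^2(y-L)$. As $L^2=9d\ln d$, the right side of (12) is at most

$$
L^2/2-\tfrac32L\ln d+O(L).
$$

On the other hand, Lemma 3(i) gives

$$
\int_{d^{1/4}}^Lv(l)\,dl=L^2-2L\ln L-\frac{4L^3}{9d}+O(L)=L^2-(5+o(1))L\ln d.
$$

By (9), $a\ge R_{n,d}(A)\,v$ at every level. Dividing the two estimates yields

$$
R_{n,d}(A)\le\frac12+(1+o(1))\frac{\ln d}L=\frac12+\Big(\frac13+o(1)\Big)\delta.
$$

**Lower bound.** We first allow the algorithm to read the levels, and remove this assumption at the end. Fix $\eta\in(0,1)$ and put $\sigma=\eta/(4K)$. For $b\in[2\sigma,4]$, let $l_1=(b-\sigma)\Lambda$ and $l_2=b\Lambda$. Algorithm $A_b$ has three steps.

1. Run the greedy heuristic on $H(l_1)$.
2. Add a maximum matching among the hyperedges of $H(l_2)$ that are disjoint from those already selected.
3. Complete the solution greedily.

Its profile $a_b$ equals $a_0$ for $l\le l_1$. After step 2, it has selected at least as many hyperedges as the greedy heuristic has in $H(l_2)$. Neither remaining subarray contains a hyperedge of $H(l_2)$, so both counts continue as the birth process of Lemma 2(a). Hence $a_b\ge a_0$ for $l\ge l_2$.

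We next estimate the gain in step 2. By Lemma 2(a), with probability tending to one as $n\to\infty$, the subarray left by step 1 has side $n'=(1-O(\delta))n$, and $(n'/n)^{d-1}\ge\frac25e^{-l_1}$. Given step 1, its hyperedges belong to $H(l_2)$ independently, each with probability at least $p(l_2)/2$. For an instance of cardinality $n'$, this probability corresponds to a level of at least $l_2-l_1-\ln5\ge\sigma\Lambda-2$. By Lemma 3(i), step 2 adds at least $(2\sigma-o(1))\Lambda n/d$ hyperedges in expectation. Thus $a_b(l_2)\ge(b+\sigma-o(1))\Lambda$.

Define

$$
D(u)=\begin{cases}-(\sigma+u),&-\sigma\le u<0,\\ \sigma-u,&0\le u\le\sigma,\\ 0,&\text{otherwise}.\end{cases}
$$

The preceding estimates, monotonicity of $a_b$, and Lemma 3(i) give, uniformly in $b$ and $z$,

$$
a_b(z\Lambda)-a_0(z\Lambda)\ge(D(z-b)-o(1))\Lambda. \tag{13}
$$

So $A_b$ loses just before level $b\Lambda$ and gains just after it. We mix these algorithms to move the greedy surplus to the levels where it is needed.

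Let $\Psi_0(z)=z(3-z)^2/18$ on $[0,3]$, and $\Psi_0=0$ elsewhere. This function is nonnegative and Lipschitz. Almost everywhere on $\mathbb R$,

$$
\Psi_0'(z)\le q(z):=\frac12-\frac{2z}3+\frac{z^2}6,
$$

with equality on $(0,3)$. Put $\Psi(b)=(1-\eta)\Psi_0(b-2\sigma)$. Our algorithm runs $A_b$ with $b$ drawn from the density $3\delta\sigma^{-3}\Psi(b)$, whose total mass is less than 1 for large $d$. With the remaining probability, it runs the greedy heuristic. Let $a$ be its profile.

The function $\kappa(u)=\frac32\sigma^{-3}(\sigma-|u|)_+^2$ is a probability density with $\kappa'=-3\sigma^{-3}D$. Integrating (13) therefore gives

$$
a(z\Lambda)-a_0(z\Lambda)\ge-\big((\kappa*\Psi')(z)+o(1)\big)\ln d.
$$

For $0\le z\le K$,

$$
(\kappa*\Psi')(z)\le(1-\eta)\max_{[z-3\sigma,\,z-\sigma]}q\le(1-\eta)q(z)+K\sigma.
$$

Combining this with (11) and $K\sigma=\eta/4$, we obtain for $\sigma\le z\le K$

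$$
a(z\Lambda)-\frac{v(z\Lambda)}2\ge\Big((1-\eta)\frac{2z}3+\frac\eta4-o(1)\Big)\ln d.
$$

Hence $a/v\ge\frac12+(1-\eta)\delta/3$ on this range. Outside it, $a\ge a_0$ and Lemma 3(ii) applies.

It remains to make the algorithm ordinal. It can draw $N$ uniform variables of its own, assign them in increasing order along the ranking, and use them in place of the $U_e$. The resulting hypergraphs $H'(l)$ have the same joint law as the $H(l)$, and both are initial segments of the ranking. Fix $d$ and let $n\to\infty$.

- For $l$ in a compact set, the sizes of $H(l)$ and $H'(l)$ differ by $O(\sqrt n)$ in mean. The profile therefore changes by $O(n^{-1/2})$.
- Large levels are covered by monotonicity and $v\le d$, as in Lemma 3.
- For $e^l\le1/4$, all isolated hyperedges of $H(l)$ are selected whenever $H(l)\subseteq H'(\sigma\Lambda)$. Conditionally on a given hyperedge lying in $H(l)$, this inclusion has probability tending to one, uniformly in $l$. So $a/v\ge0.7$ at these levels for large $n$.

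Since $\eta$ was arbitrary, (9) completes the proof. □

*Remark 4.1* The upper bound is not a computational barrier. It holds even for an algorithm that sees all the levels and only lacks the function $Q$. The algorithm in the lower bound computes maximum matchings in hypergraphs, and we do not claim that it runs in polynomial time.

## 5 Conclusions

For iid nonnegative weights with finite mean, the greedy heuristic collects at least half of the expected optimal weight of the LMAP, whatever the cardinality and dimensionality. For fixed dimensionality, the bound also holds asymptotically almost surely. In the limit $n\to\infty$ followed by $d\to\infty$, no ordinal algorithm guarantees a larger constant. The greedy heuristic falls short of the best such algorithm only in the second-order term, whose coefficient is $1/\sqrt{12}$ instead of $1/3$. We do not know whether a polynomial ordinal algorithm can attain $1/3$.
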